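# A DETERMINANT PROOF OF WACHTER'S STRONG LIMIT THEOREM FOR SAMPLE MATRIX SPECTRA

Claude

*Autonomous unpublished manuscript*

> This paper gives a short proof of Wachter's theorem on the almost-sure convergence of the empirical measure of the normalized singular values of a growing rectangular matrix. The elements are independent, real or complex, with uniformly bounded central moments of order $2+\delta$ and with means and variances constant along rows. The dimension ratios have positive limits, and the distribution of the row variances converges. The first section shows, by Markov's inequality, that a regularized determinant of the centered matrix stays within a subexponential factor of its mean. The second section computes that mean exactly, in terms of a sum of Poisson and Bernoulli variables. The equation for the limit says that this sum is centered at the number of columns. No moment combinatorics, resolvent comparison or concentration theorem is used.

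*AMS subject classifications.* Primary 60B20; Secondary 60F15.

*Key words and phrases.* Singular values, Marčenko–Pastur law, expected characteristic polynomial, random determinants.

## 0. Introduction and notation.

The main result of Wachter (1978), his Theorem 2.1, finds the almost-sure limit of the spectrum of a sample matrix with independent elements whose means and variances depend on the row. His proof truncates the elements, bounds the variances of the spectral moments, interpolates between subsequences and enumerates plane trees.

The shorter proofs of such results use resolvents. The method goes back to Marčenko and Pastur (1967); see Silverstein and Bai (1995) and Bai and Silverstein (2010). The shortest version I know is that of Yaskov (2016), who treats identically distributed real columns with equal variances and allows dependence within a column. It has four parts:

1. A martingale inequality shows that the trace of the resolvent is close to its mean.
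2. A quadratic form in one column is shown to be close to its mean.
3. The Sherman–Morrison formula and several resolvent bounds give an approximate equation for the trace.
4. Approximate solutions are shown to be near the exact one.

The proof below keeps only the second part. It studies the positive variable $D=\det(sI+Y^*Y)$, where $Y$ is the centered matrix and $s$ is proportional to its size $n$. Revealing the rows one at a time gives
$$ED\cdot E(1/D)\le e^{o(n)},$$
so Markov's inequality controls both tails of $\log D$. The mean $ED$ has an exact formula, which Stirling's formula evaluates. There is thus no approximate equation to derive or to solve. Both steps come from one rank-one determinant identity. Complex analysis is needed only to identify and describe the nonrandom limit.

Several ingredients are borrowed. That a mean determinant depends only on the variances goes back to Godsil and Gutman (1981), and the differential operator in Lemma 2.2 is from Marcus, Spielman and Srivastava (2015). Reading polynomial coefficients as probabilities for Bernoulli sums is classical, and Jalowy, Kabluchko and Marynych (2025) use it to find limiting distributions of zeros. The limit in Lemma 2.2 is the Shannon transform formula, for which see Tulino and Verdú (2004). Lemma 1.3 is standard; compare Proposition 2.1 of Yaskov (2016). Lemma 2.3 uses imaginary parts in the manner of Silverstein and Choi (1995).

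The closest earlier work on the determinant itself is Friedland, Rider and Zeitouni (2004). They compare a Gaussian Gram determinant with its mean, using Markov's inequality together with concentration from a logarithmic Sobolev inequality; see also Costello and Vu (2009). Dinh and Vu (2017) study the spectrum through a combinatorial bound on the second moment of the characteristic polynomial. Ben Arous, Bourgade and McKenna (2022) go the opposite way, from a known spectrum to the mean determinant. I have not found the inequality of Lemma 1.2, or this route to the theorem, in earlier work.

Theorem 2.1 below is Wachter's Theorem 2.1 in full, with a sharper bound on the support and with one constant restored in the inversion formula. Theorem 1.1 takes the place of his preliminary theorem on degeneracy. It gives his assertions (1.1.1) and (1.1.3). His two assertions about moments, and his supplementary Theorem 2.4 on uniformity, are neither used nor reproved.

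Throughout, $p=p(n)$ and $m=m(n)$ tend to infinity with $p+m\le n$. The letter $Z$ stands for an infinite random matrix and also for its upper-left $p\times m$ corner. The *random spectrum* $R_n$ is the empirical measure of the eigenvalues of the $n\times n$ matrix
$$n^{-1/2}\begin{pmatrix}0&0&Z\\0&0&0\\Z^*&0&0\end{pmatrix}.$$
Let $\nu_n$ put mass $1/n$ at each of the $m$ eigenvalues of $Z^*Z/n$. For bounded $f$,
$$\int f\,dR_n=\int\big(f(x^{1/2})+f(-x^{1/2})\big)\,d\nu_n(x)+(1-2m/n)f(0).\tag{0.1}$$
Finite measures converge weakly when their integrals of bounded continuous functions converge. Inequalities between Hermitian matrices are inequalities between quadratic forms, and $\operatorname{adj}C$ is the adjugate of $C$.

## 1. Degeneracy through determinants.

The variances are unrestricted in this section. We reduce almost-sure convergence to the convergence of a sequence of numbers.

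**THEOREM 1.1.** *Let the $Z_{ij}$ be independent real or complex random variables with $EZ_{ij}=c_i$ and $E|Z_{ij}-c_i|^{2+\delta}\le A^2$, where $\delta>0$ and $A>1$. Put $Y=Z-EZ$ and*
$$\ell_n(\lambda)=n^{-1}\log E\det(\lambda I+Y^*Y/n),\qquad \lambda>0.$$
*Suppose that, along a sequence $\tau$ of integers, $\ell_n(\lambda)$ has a limit $L(\lambda)$ for every rational $\lambda>0$. Then almost surely $\nu_n$ and $R_n$ converge weakly along $\tau$ to nonrandom measures $\nu$ and $F$, and for rational $\lambda,\lambda'>0$,*
$$\int\log\frac{\lambda'+x}{\lambda+x}\,d\nu(x)=L(\lambda')-L(\lambda).\tag{1.1.1}$$
*Every increasing sequence of integers contains such a $\tau$.*

PROOF. We use Lemma 1.2 below. Its first assertion shows that $\ell_n(\lambda)$ is bounded in $n$, so diagonal selection provides $\tau$.

The quadratic forms of $Z^*Z$ and $Y^*Y$ agree on the hyperplane of vectors whose coordinates sum to zero. By Cauchy's interlacing theorem, replacing $Z$ by $Y$ changes the distribution function of $\nu_n$ by at most $1/n$. We may therefore assume $Z=Y$.

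Let $D=\det(n\lambda I+Y^*Y)$, so that
$$\int\log(\lambda+x)\,d\nu_n-\ell_n(\lambda)=n^{-1}\log(D/ED).$$
Apply Markov's inequality to $D$ and to $1/D$. By Lemma 1.2,
$$\mathbb P\{|\log(D/ED)|>\varepsilon n\}\le e^{-\varepsilon n}\big(1+ED\cdot E(1/D)\big)=e^{-\varepsilon n+o(n)}.$$
This is summable. Hence almost surely $\int\log(\lambda+x)\,d\nu_n\to L(\lambda)$ along $\tau$ for all rational $\lambda>0$.

Fix a sample point where this holds. The case $\lambda=1$ shows that the $\nu_n$, $n\in\tau$, are tight. Any weak limit $\nu$ of a subsequence satisfies (1.1.1), because the integrand is bounded and continuous. Dividing by $\lambda'-\lambda$ and letting $\lambda'\to\lambda$, we see that $L$ determines $\int(\lambda+x)^{-1}d\nu$ at rational $\lambda>0$. By the identity theorem these values determine the Stieltjes transform of $\nu$, and hence $\nu$. So the limit depends on neither the subsequence nor the sample point. The convergence of $R_n$ follows from (0.1), since $m/n$ is the mass of $\nu_n$. □

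**LEMMA 1.2.** *Let $Y$ be as above, let $s>0$, and put $D=\det(sI+Y^*Y)$. Then*
$$s^m\le ED\le s^m(1+mA^2/s)^p\qquad\text{and}\qquad ED\cdot E(1/D)\le\exp\big(p\,\Delta(m)/s\big),$$
*where $\Delta(m)=A^2(3m^{3/4}+2m^{1-\delta/4})=o(m)$.*

PROOF. Let $Y_1,\dots,Y_p$ be the rows, so that $Y^*Y=\sum Y_i^*Y_i$. For a positive definite matrix $C$ and a row vector $X$,
$$\det(C+X^*X)=\det C+X(\operatorname{adj}C)X^*.\tag{1.2.1}$$
If $C\ge sI$, then $0\le\operatorname{adj}C\le s^{-1}(\det C)I$. Adding the rows one by one gives $s^m\le D\le s^m\prod(1+|Y_i|^2/s)$. The first assertion follows, because $E|Y_{ij}|^2\le A^{4/(2+\delta)}\le A^2$.

Write $E_i$ for expectation given $Y_1,\dots,Y_i$, and put $D_i=E_iD$. Thus $D_0=ED$ and $D_p=D$. Fix $i$ and take $C=sI+\sum_{k\ne i}Y_k^*Y_k$, which is independent of $Y_i$. Define a number $a>0$ and a matrix $B$ by
$$as=E_{i-1}\det C,\qquad aB=E_{i-1}\operatorname{adj}C.$$
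Both depend only on $Y_1,\dots,Y_{i-1}$, and $0\le B\le I$. With $q=Y_iBY_i^*\ge0$, identity (1.2.1) gives $D_i=a(s+q)$. Therefore
$$\frac{D_{i-1}}{D_i}=\frac{s+E_{i-1}q}{s+q}\le1+\frac{|q-E_{i-1}q|}{s}.$$
By Lemma 1.3, $E_{i-1}$ of the right side is at most $1+\Delta(m)/s$. Hence
$$E(1/D_i)\le\big(1+\Delta(m)/s\big)\,E(1/D_{i-1}).$$
Multiply these inequalities for $i=1,\dots,p$. □

**LEMMA 1.3.** *Let $X=(X_1,\dots,X_m)$ have independent components with $EX_j=0$ and $E|X_j|^{2+\delta}\le A^2$. If $B$ is nonrandom and $0\le B\le I$, then $E|XBX^*-EXBX^*|\le\Delta(m)$.*

PROOF. The off-diagonal part of $XBX^*$ is $2\operatorname{Re}\sum_{j<k}B_{jk}X_j\bar X_k$. The summands are centered and orthogonal, and $\sum_{j<k}|B_{jk}|^2\le m/2$. So this part has mean absolute value at most $A^2(2m)^{1/2}$.

For the diagonal part write $|X_j|^2=U_j+V_j$, where $U_j=|X_j|^2\,\mathbf 1\{|X_j|\le m^{1/4}\}$. Then $EU_j^2\le A^2m^{1/2}$ and $EV_j\le A^2m^{-\delta/4}$. Since $0\le B_{jj}\le1$,
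$$E\Big|\sum B_{jj}(U_j-EU_j)\Big|\le Am^{3/4},\qquad E\Big|\sum B_{jj}(V_j-EV_j)\Big|\le2A^2m^{1-\delta/4}.$$
The three bounds add up to at most $\Delta(m)$. □

## 2. Almost sure convergence and the form of the limit.

When the variances are constant along rows, $\ell_n$ can be computed.

**THEOREM 2.1** (Wachter). *Let the $Z_{ij}$ be independent real or complex random variables with*
$$EZ_{ij}=c_i,\qquad E|Z_{ij}-c_i|^2=\sigma_i^2,\qquad E|Z_{ij}-c_i|^{2+\delta}\le A^2,$$
*where $\delta>0$ and $A>1$. Suppose that $p/n\to\beta>0$ and $m/n\to\mu>0$, and that $p^{-1}\sum_1^p\sigma_i^{2k}\to\int t^{2k}dK(t)$ for every $k$, where $K$ is a probability measure.*

*Then almost surely $R_n$ converges weakly to a nonrandom probability measure $F$. This measure has no atom except possibly at zero, and it is concentrated on*
$$|t|\le A(\mu^{1/2}+\beta^{1/2})\le A(2\mu+2\beta)^{1/2}.$$
*There is exactly one function $M$, analytic off the real axis and of modulus less than $1/(2A^2)$ for large $|z|$, such that*
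$$z^2=\frac{\mu}{M}+\beta\int\frac{t^2\,dK(t)}{1-t^2M}.\tag{2.1.1}$$
*It is related to $F$ by*
$$M(z)=\frac{2\mu-1}{2z^2}-\frac12\int\frac{dF(t)}{t^2-z^2},\tag{2.1.2}$$
*and for $t\ne0$ the distribution function of $F$ is*
$$F(t)=(1-2\mu)\mathbf 1\{t>0\}+\lim_{y\downarrow0}\frac1{\pi\mathrm i}\int_{-\infty}^t x\big(M(x-\mathrm iy)-M(x+\mathrm iy)\big)\,dx.\tag{2.1.3}$$

The first term of (2.1.3) is missing from the formula printed in Wachter (1978). It is needed: for $Z=0$ we have $F=\delta_0$ and $M=\mu/z^2$, and the limit in (2.1.3) equals $2\mu$ when $t>0$. His restriction $\beta<\mu$ plays no part here.

PROOF. We use Lemmas 2.2 and 2.3 below. Since $\sigma_i^2\le A^2$, the measure $K$ is concentrated on $[-A,A]$. By the Weierstrass theorem, $p^{-1}\sum f(\sigma_i^2)\to\int f(t^2)\,dK$ for every $f$ continuous on $[0,A^2]$. For $\lambda>0$ let $g(\lambda)$ be the positive root of
$$\lambda g+\beta\int\frac{t^2g}{1+t^2g}\,dK(t)=\mu.\tag{2.1.4}$$
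It exists and is unique because the left side increases continuously from $0$ to $\infty$.

Lemma 2.2 shows that $\ell_n(\lambda)$ converges to a function $L$ with
$$L(\lambda')-L(\lambda)\le g(\lambda)(\lambda'-\lambda)\qquad\text{for all }\lambda,\lambda'>0.\tag{2.1.5}$$
By Theorem 1.1, almost surely $\nu_n\to\nu$ and $R_n\to F$. Insert (1.1.1) in (2.1.5), divide by $\lambda'-\lambda$, and let $\lambda'$ tend to $\lambda$ from each side. We obtain
$$\int\frac{d\nu(x)}{\lambda+x}=g(\lambda)\qquad\text{for rational }\lambda>0.$$
This proves the convergence and determines the limit. What remains is to put the limit in the stated form.

The function $W(w)=\int(w-x)^{-1}d\nu(x)$ is analytic on $\Omega=\mathbb C\setminus[0,\infty)$ and maps $\Omega$ into itself. Since $W(-\lambda)=-g(\lambda)$, equation (2.1.4) says that
$$wW=\mu+\beta\int\frac{t^2W}{1-t^2W}\,dK(t)\tag{2.1.6}$$
at negative rational $w$. By the identity theorem this holds throughout $\Omega$. So $M(z)=W(z^2)$ satisfies (2.1.1). The limit of (0.1) with $f(t)=1/(z^2-t^2)$ is (2.1.2). Lemma 2.3 gives the assertions about atoms and support, and also a bound $|M(z)|\le c/|z|^2$.

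Let $M_1$ be another solution of the stated kind. For large $|z|$, both $|1-t^2M|$ and $|1-t^2M_1|$ are at least $1/2$ when $|t|\le A$. Subtracting the two equations in the form (2.1.6) gives
$$|z|^2|M-M_1|\le4\beta A^2|M-M_1|.$$
Thus $M_1=M$ for large $|z|$, and hence in both half-planes.

Finally, (0.1) shows that $2zM(z)$ is the Stieltjes transform of $F+(2\mu-1)\delta_0$. The Stieltjes inversion formula therefore gives (2.1.3) with the integrand $\bar zM(\bar z)-zM(z)$, where $z=x+\mathrm iy$. The two versions of (2.1.3) differ, before the limit, by
$$(2y/\pi)\operatorname{Re}\int_{-\infty}^tM(x+\mathrm iy)\,dx.$$
Because $|M|\le c/|z|^2$, Cauchy's theorem lets us move the path to the vertical half-line above $t+\mathrm iy$. The difference is then at most $cy/|t|$ in modulus, which tends to zero. □

**LEMMA 2.2.** *Under the assumptions of Theorem 2.1, put*
$$\Phi(\lambda,g)=\lambda g-\mu\log g+\beta\int\log(1+t^2g)\,dK(t)+\mu\log\mu-\mu.$$
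*Then $\ell_n(\lambda)\to L(\lambda)=\Phi(\lambda,g(\lambda))$ for every $\lambda>0$, and (2.1.5) holds.*

PROOF. Take $C=sI+\sum_{k\ne i}Y_k^*Y_k$ and $X=Y_i$ in (1.2.1), and average over $Y_i$. The result is
$$\det C+\sigma_i^2\operatorname{tr}\operatorname{adj}C=(1+\sigma_i^2\,d/ds)\det C.$$
Doing this for each row in turn, we get
$$E\det(sI+Y^*Y)=\prod_{i=1}^p(1+\sigma_i^2\,d/ds)\,s^m.$$
Now $s^m/m!$ is the coefficient of $u^m$ in $e^{su}$, and $d/ds$ acts on $e^{su}$ as multiplication by $u$. So the mean determinant is $m!$ times the coefficient of $u^m$ in
$$h(u)=e^{su}\prod_{i=1}^p(1+\sigma_i^2u).$$

For any $g>0$, the function $h(gu)/h(g)$ is the probability generating function of $N+S$. Here $N$ is Poisson with mean $sg$, and $S$ is an independent sum of $p$ independent Bernoulli variables with means $\sigma_i^2g/(1+\sigma_i^2g)$. This gives the exact formula
$$E\det(sI+Y^*Y)=m!\,g^{-m}h(g)\,\mathbb P\{N+S=m\}.$$
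Put $s=n\lambda$ and divide by $n^m$. By Stirling's formula,
$$\ell_n(\lambda)=\Phi(\lambda,g)+n^{-1}\log\mathbb P\{N+S=m\}+o(1).\tag{2.2.1}$$

Choose $g=g(\lambda)$. Equation (2.1.4) says precisely that $E(N+S)=m+o(n)$. Since $\operatorname{Var}S\le n/4$, with probability at least $3/4$ the sum $S$ is within $n^{1/2}$ of its mean. On that event $m-S=n\lambda g+o(n)$, uniformly. By Stirling's formula again, a Poisson variable of mean $n\lambda g$ takes each such value with probability $e^{-o(n)}$. Hence $\mathbb P\{N+S=m\}=e^{-o(n)}$, and $\ell_n(\lambda)\to L(\lambda)$.

For every other $g$ the probability in (2.2.1) is at most one, so $L(\lambda)\le\Phi(\lambda,g)$ for all $\lambda,g>0$. In particular,
$$L(\lambda')\le\Phi(\lambda',g(\lambda))=L(\lambda)+g(\lambda)(\lambda'-\lambda).\qquad\square$$

**LEMMA 2.3.** *Let $\beta,\mu>0$, and let $K$ be a probability measure on $[-A,A]$. Suppose the Stieltjes transform $W$ of a finite measure $\nu$ on $[0,\infty)$ satisfies (2.1.6) on $\Omega$. Put $r=\mu^{1/2}+\beta^{1/2}$ and $c=\mu^{1/2}r$. Then $|W(w)|\le c/|w|$, and $\nu$ has no atom in $(0,\infty)$ and no mass in $(A^2r^2,\infty)$.*

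PROOF. By symmetry and continuity it is enough to consider $w=u+\mathrm iy$ with $y>0$. Then $\operatorname{Im}W<0$. For $k=2,4$ put
$$J_k=\beta\int\frac{t^k\,dK(t)}{|1-t^2W|^2}.$$
Divide (2.1.6) by $W$ and take imaginary parts:
$$y=|\operatorname{Im}W|\,\big(\mu/|W|^2-J_4\big).$$
Thus $|W|^2J_4<\mu$. By (2.1.6) and the Cauchy–Schwarz inequality,
$$|wW-\mu|\le|W|(\beta J_4)^{1/2}\le(\beta\mu)^{1/2}.$$
This proves $|W|\le c/|w|$. For $u>0$ it follows that $\nu\{u\}\le y|W|\le cy/u$, so $\nu\{u\}=0$.

Now let $u>A^2r^2$. Then $A^2|W|\le\mu^{1/2}/r$. Hence $|1-t^2W|\ge\beta^{1/2}/r$ for $|t|\le A$, and $J_2\le A^2r^2$. The imaginary part of (2.1.6) itself reads
$$(u-J_2)\operatorname{Im}W=-y\operatorname{Re}W.$$
Therefore $|\operatorname{Im}W|\le yA^{-2}/(u-A^2r^2)$. As $y\downarrow0$ this tends to zero uniformly on compact subsets of $(A^2r^2,\infty)$. By the inversion formula, $\nu$ has no mass there. □
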